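# The Memory Cost of Near-Optimality in Robust Constrained Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained MDPs and rectangular robust MDPs have optimal policies that use no memory. Their combination, the robust constrained MDP (RCMDP), does not. This paper determines how much memory is needed when nature can react to the policy's memory state. With $N$ constraints and effective horizon $H$, an $\varepsilon$-optimal policy needs $\Theta((H^2/\varepsilon)^{N/2})$ memory states in the worst case. We also determine what smaller memories achieve, and the answer is a staircase. For each integer $m$, all memory sizes from order $H^{(m-1)/2}$ up to $o(H^{m/2})$ give the same worst-case guarantee, which we describe exactly through nonnegative matrices of rank $m$. With one constraint, $o(\sqrt H)$ states cannot improve on the factor $2$ attained without memory, whereas $O(\sqrt H)$ states attain any factor above $1$. The lower bounds are unconditional. For fixed $N$, a polynomial-time algorithm attains every step.

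## 1 Introduction

A safe controller should respect its cost limits even when its model of the environment is wrong. The RCMDP expresses this requirement by minimizing one worst-case cost subject to bounds on $N$ others. Stationary policies are optimal when there are only constraints (Altman, 1999) or only rectangular uncertainty (Iyengar, 2005). Most work on RCMDPs has therefore searched among stationary policies, including the epigraph method of Kitamura et al. (2025).

This restriction causes two difficulties. First, the search is NP-hard, and the guarantee for the epigraph method has been withdrawn (Kitamura et al., 2026). Second, even the best Markov policy can be suboptimal (Ganguly & Ghosh, 2025). The natural remedy is to add memory, such as a vector of remaining budgets. However, its size enters the cost of computing, storing and verifying the policy, and one might hope that a few states already recover most of the loss. This raises the question:

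<p align="center"><i>How much must a policy remember in an RCMDP, and what does each amount of memory buy?</i></p>

We answer both parts up to constant factors, for every fixed $N$.

**The memory needed for near-optimality (Section 3).** We construct RCMDPs in which every $\varepsilon$-optimal policy has $\Omega((H^2/\varepsilon)^{N/2})$ memory states. The bound allows randomized memory updates, a free clock and unlimited computation. Even an error equal to a small constant fraction of $H$ requires $\Omega(H^{N/2})$ states.

**Low-rank form of RCMDP (Section 4).** One can save memory by bounding the costs from above by a monotone affine map of rank $m$, and tracking only the resulting $m$ quantities. We prove that nothing else helps in the worst case. Any guarantee beyond mixtures of such maps requires $\Omega(H^{m/2})$ states.

**A matching algorithm (Section 5).** We attain the rank-$m$ guarantee with $O(H^{(m-1)/2})$ states. Hence only multiples of $1/2$ occur as memory exponents (Corollary 2). Table 1 gives an example. Appendix A discusses earlier work and the ideas we borrow.

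| Memory states | $1$ | $H^{1/2}$ | $H$ | $H^{3/2}$ | $H^2$ | $H^{5/2}$ |
|---|---|---|---|---|---|---|
| Best factor | $6$ | $3$ | $2$ | $5/3$ | $4/3$ | $1$ |

*Table 1: The case $N=5$. Each entry is the infimal factor within which attainable thresholds on all six costs can always be met. It stays unchanged until the memory reaches the order of the next column (Corollary 3).*

## 2 Preliminary

Let $d=N+1$ with $N\ge1$. Vectors in $\mathbb R^d$ are indexed by $n\in\{0,\dots,N\}$, and inequalities are entrywise. We write $\mathbf e_n$ for the unit vectors, $\mathbb B$ for the Euclidean unit ball, and $\mathrm{sv}_j(W)$ for the $j$-th largest singular value of $W$. A set $K$ is *upward closed* if $K+\mathbb R^d_+=K$.

### 2.1 Robust Constrained Markov Decision Process

An RCMDP has finite state and action sets $\mathcal S,\mathcal A$, an initial distribution $\mu$, and a discount factor $\gamma$, with $H=(1-\gamma)^{-1}$. It has cost vectors $c(s,a)\in[0,1]^d$ and thresholds $b_1,\dots,b_N$. The uncertainty is $(s,a)$-rectangular: after action $a$ in state $s$, nature picks the next-state distribution from a compact set $\mathcal U_{s,a}$. For running times, we assume that the data are rational and that each $\mathcal U_{s,a}$ is a polytope given by linear inequalities.

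### 2.2 Policy and Value Functions

A policy has a finite or countable set of memory states $q$. It draws its first memory state given the first state. At time $t$, it draws $a\sim\pi_t(\cdot\mid s,q)$, observes $s'$, and draws $q'\sim\nu_t(\cdot\mid s,q,a,s')$. One memory state gives the Markov policies. Storing the whole history gives all history-dependent policies.

As in Ganguly & Ghosh (2025), nature may react to the history and to the memory state. The normalized worst-case values are the unique bounded solution of
$$
v_{t,n}(s,q)=\sum_a\pi_t(a\mid s,q)\Big[(1-\gamma)c_n(s,a)+\gamma\max_{p\in\mathcal U_{s,a}}\sum_{s',q'}p(s')\,\nu_t(q'\mid s,q,a,s')\,v_{t+1,n}(s',q')\Big].\tag{1}
$$
The vector of worst-case returns is $J(\pi)=H\,\mathbb E[v_0(s_0,q_0)]$. For stationary policies, this agrees with maximizing over one fixed kernel (Iyengar, 2005). The problem is
$$
\textbf{(RCMDP)}\qquad J^\star=\inf_\pi J_0(\pi)\quad\text{such that}\quad J_n(\pi)\le b_n\quad(1\le n\le N),
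$$
where the infimum is over all policies. We assume it is feasible.

**Definition 1.** A policy is *$\varepsilon$-optimal* if $J_0(\pi)\le J^\star+\varepsilon$ and $J_n(\pi)\le b_n+\varepsilon$ for $n\ge1$.

**Definition 2.** $\mathrm{Mem}_\gamma(\beta,\tau)$ is the least $M$ with the following property. In every RCMDP with discount $\gamma$ where some policy has $J\le H\beta$, some policy with $M$ memory states has $J\le H\tau$.

## 3 Challenges of Bounded Memory

**Theorem 1.** *For every $N\ge1$ there are $C_0,\varepsilon_0>0$ such that the following holds. For all $\gamma\ge1/2$ and $0<\varepsilon\le\varepsilon_0H$, there is an RCMDP with polytopic uncertainty in which every $\varepsilon$-optimal policy has at least $C_0(H^2/\varepsilon)^{N/2}$ memory states.*

The proof is in Appendix C.3. All our lower bounds use one family of instances.

**Example 1.** Let $1/\delta$ be an integer and let $R\in\{0,1\}$. Define the positions, pushes and offsets by
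$$
G=\delta\mathbb Z^d\cap[0,1]^d,\qquad D=\{z\in\delta^2\mathbb Z^d:\|z\|_1\le\delta\},\qquad Z=\delta^2\mathbb Z^d\cap R\,\mathbb B .
$$
A *round* starts at a state $y\in G$ and takes three steps.

1. The agent picks an offset $\zeta\in Z$. Nature offers a push $z\in D$ with $y\pm z\in[0,1]^d$ by moving to a state $(y,z)$.
2. The agent picks a sign $\sigma$. Nature accepts or declines by moving to a state $[y,z']$ with $z'\in\{\sigma z,0\}$.
3. Nature picks any distribution on $G$ with mean at most $y+z'$. The next position is drawn from it.

Each step costs $y$, and the first step also costs $(1+\gamma+\gamma^2)\zeta$. With $\bar\gamma=\gamma^3$, the normalized cost of a round is $(1-\bar\gamma)(y+\zeta)$. Action sets are padded with duplicates. For $R=0$, two actions suffice and the costs lie in $[0,1]$. For $R=1$, the costs lie in $[-3,4]$ and will be rescaled.

An agent that remembers the sum of the accepted pushes can keep this sum small.

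**Lemma 1.** *For every initial position $y_0\in G$ and every $\zeta_0\in Z$, some deterministic policy satisfies*
$$
J/H\le y_0+\delta\sqrt H\,\mathbf 1\quad(R=0),\qquad\qquad J/H\le y_0+\zeta_0+H\delta^2\,\mathbf 1\quad(R=1).
$$

The proof is in Appendix D.1. The sum cannot be read off the position, because step 3 adds noise. A policy that forgets it will sometimes pick the wrong sign, and nature will accept exactly those pushes.

## 4 Low-Rank Form of RCMDP

**Definition 3.** A *majorant* is an affine map $\Phi(x)=Wx+w$ with $W\ge0$ and $\Phi(x)\ge x$ for all $x\in[0,1]^d$. Its *rank* is the rank of $W$. For $\beta\in(0,1)^d$ and $1\le m\le d$, let
$$
\textbf{(Low-Rank Region)}\qquad \mathcal R_m(\beta)=\overline{\mathrm{conv}}\,\{\Phi(\beta):\Phi\text{ is a majorant of rank at most }m\}.
$$

These regions are upward closed and nested, and $\mathcal R_d(\beta)=\beta+\mathbb R_+^d$.

Replacing the costs $c$ by $\Phi(c)$ is safe, since $\Phi(c)\ge c$. Because $\Phi$ is monotone and affine, a policy that meets $\beta$ for the old costs meets $\Phi(\beta)$ for the new ones. The new costs lie in an $m$-dimensional space. A weighted sum of all costs corresponds to rank one. Splitting the costs into $m$ groups and summing within each group corresponds to rank $m$.

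The next theorem shows that policies with small memory can do no better.

**Theorem 2.** *Fix $1\le m\le N$, $\beta\in(0,1)^d$ and $\tau\in\mathbb R^d_+\setminus\mathcal R_m(\beta)$. There is $C_0>0$ such that*
$$
\mathrm{Mem}_\gamma(\beta,\tau)\ge C_0H^{m/2}\qquad\text{for all }\gamma\ge1/2 .
$$
*The instances have two actions and $O(H^d)$ states.*

The proof is in Appendix C.4. In outline, duality in step 3 attaches a majorant $Wx+w$ to each memory state. For a weighting $\lambda$ of the costs, a push $\sigma z$ then changes the weighted value by about $\sigma\langle W^\top\lambda,z\rangle$. One memory state answers an offer in the same way for all the weightings that it serves. Their vectors $W^\top\lambda$ must therefore be parallel up to $O(H^{-1/2})$. If $W$ is far from rank $m$, such weightings have volume $O(H^{-m/2})$.

## 5 LoRC-VSI Algorithm

### 5.1 Value-Set Iteration in the Low-Rank Form

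Our algorithm, **Lo**w-rank **R**obust **C**onstrained **V**alue-**S**et **I**teration, stores a promised cost vector as its memory. Given finite sets $X=(X_s)_{s\in\mathcal S}$ in $\mathbb R^d$, call a vector $v$ *$\theta$-supported at $s$ by $X$* if there are a distribution $\pi$ on $\mathcal A$ and points $u_{a,s'}\in\mathrm{conv}\,X_{s'}$ such that
$$
v_n+\theta\ \ge\ \sum_a\pi(a)\Big[(1-\gamma)\Phi(c(s,a))_n+\gamma\max_{p\in\mathcal U_{s,a}}\sum_{s'}p(s')\,u_{a,s',n}\Big]\quad\text{for all }n.\tag{2}
$$

> **Algorithm 1 (LoRC-VSI).** Input: a majorant $\Phi$ and an accuracy $\xi\in(0,1]$. Distances are in the sup norm.
>
> 1. Initialize every $X_s$ to a finite $\xi$-net $\Gamma\subset\Phi([0,1]^d)$.
> 2. While some $v\in X_s$ is not $2\xi$-supported at $s$ by $X$, delete it.
> 3. Using Lemma 2, choose $X_s'\subseteq X_s$ whose convex hull is within $\xi$ of $\mathrm{conv}\,X_s$.
> 4. For each $v\in X'_s$, solve (2) with $X'$ and $\theta=3\xi$. In state $s$ with promise $v$, play $\pi$. After $(a,s')$, draw the next promise from $X'_{s'}$ with mean $u_{a,s'}$.
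> 5. Return these rules and the set of initial promises $\mathcal X=\sum_s\mu(s)\,\mathrm{conv}\,X'_s$.

The memory state is the index of the promise in $X'_s$. The rules use no clock.

**Theorem 3.** *Fix $N$ and a rational majorant $\Phi$ of rank at most $m$, where $m\ge1$. Algorithm 1 uses $O(\xi^{-(m-1)/2})$ memory states and runs in time polynomial in the input size and $1/\xi$. Moreover:*

1. *For every $u\in\mathcal X$, some choice of the initial memory gives $J/H\le u+3H\xi\mathbf 1$.*
2. *For every policy $\pi'$, some $u\in\mathcal X$ satisfies $u\le\Phi(J(\pi')/H)+2\xi\mathbf 1$.*

The proof is in Appendix D.2.

### 5.2 Combining the Algorithm with the Lower Bounds

The following corollaries are proved in Appendix D.3.

**Corollary 1 (Near-optimality).** *Fix $N$. For $0<\varepsilon\le H$, an $\varepsilon$-optimal policy with $O((H^2/\varepsilon)^{N/2})$ memory states can be found in time polynomial in the input size, $H$ and $1/\varepsilon$. In the range of Theorem 1, this memory size is optimal up to a constant factor.*

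**Corollary 2 (Memory staircase).** *Fix a rational $\beta\in(0,1)^d$ and $\tau\ge\beta$. Let $m\ge1$ be the least integer with $\tau\in\mathcal R_m(\beta)$. For every sufficiently small fixed $\eta>0$,*
$$
\mathrm{Mem}_\gamma(\beta,\tau+\eta\mathbf 1)=\Theta\big(H^{(m-1)/2}\big)\qquad(H\to\infty).
$$
*The upper bound is attained in time polynomial in the input size and $H$.*

For a common multiplicative factor, the steps have heights
$$
\rho_m=\min\Big\{\frac1d\sum_{i,j}W_{ij}\ :\ W\ge0,\ \ W_{nn}\ge1\text{ for all }n,\ \ \operatorname{rank}W\le m\Big\}.
$$

**Corollary 3 (Step heights).** *If $r>\rho_m$, then $\mathrm{Mem}_\gamma(\beta,r\beta)=O(H^{(m-1)/2})$ for every fixed $\beta\in(0,1)^d$. If $1\le r<\rho_m$, then $\mathrm{Mem}_\gamma(\beta,r\beta)=\Omega(H^{m/2})$ for some fixed $\beta$. Furthermore,*
$$
\frac dm\le\rho_m\le\frac dm+\frac m{4d},\qquad \rho_m=\frac dm\ \text{ if } m\mid d,\qquad \rho_m=3-\frac{2m}d\ \text{ if } m\ge\frac d2 .
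$$

**Remark 1 (The first step).** The factor $\rho_1=N+1$ needs no memory. The robust MDP with cost $\sum_nc_n/\beta_n$ has value at most $dH$, so its deterministic stationary optimum has $J\le dH\beta$. By Corollary 3, policies with $o(\sqrt H)$ memory states cannot improve this factor in the worst case.

## 6 Conclusion and Limitations

We determined the worst-case memory needed for near-optimality in rectangular RCMDPs, and the guarantees available below it. Each constraint costs $\frac12\log_2(H^2/\varepsilon)$ bits, up to an additive constant depending on $N$. The guarantee improves only when the memory suffices to track one more dimension.

**Limitations and future work.** The lower bounds let nature observe the memory state. This is automatic when the memory is a function of the observed history, but it excludes secret random memory and a nature that fixes one kernel. The instances use moment constraints, so specific families such as KL balls may need less memory. Our constants depend on $N$, and the constant in Theorem 2 comes from compactness. Finally, we do not know whether balanced grouping attains $\rho_m$ in the cases left open by Corollary 3.

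## A Additional Related Work

**Robust constrained MDPs.** Kitamura et al. (2026) prove computational hardness for stationary policies when the number of constraints is part of the input. Ganguly & Ghosh (2025) show that memory can help. They add the remaining budget to the state and compete with policies that satisfy the constraint along every trajectory. Neither work quantifies the memory that is necessary.

**Memory in multi-objective problems.** Exact achievability in stochastic games can require infinite memory (Chen et al., 2013). Memory lower bounds are also known for almost-sure mean-payoff objectives (Chatterjee & Doyen, 2016) and for deterministic policies (Delgrange et al., 2020). Our bounds concern approximate guarantees for randomized policies, and we know of no earlier counterpart of the staircase.

**Borrowed ideas.** Using promised values as memory goes back to repeated games (Abreu et al., 1990). Chen et al. (2013), Kamble et al. (2024) and Gan & Mandal (2026) develop approximate versions, and the grid elimination in Algorithm 1 is close to the last of these. We combine this method with a majorant and a classical polytope approximation. The weighted-sum argument of Remark 1 is standard (see Bazgan et al., 2019). The sign rule in Lemma 1 comes from Blackwell (1956) and Spencer (1977). The bound for $m\ge d/2$ in Corollary 3 parallels a bound of Glazyrin & Park (2020) for Gram matrices.

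## B Useful Lemmas

**Lemma 2** (Dudley, 1974; Bronshtein & Ivanov, 1975; algorithmic form in Agarwal et al., 2004). *Fix $m$. For $0<\xi\le1$, every finite subset $X$ of the unit ball of $\mathbb R^m$ has a subset of $O(\xi^{-(m-1)/2})$ points whose convex hull is within Hausdorff distance $\xi$ of $\mathrm{conv}\,X$. Such a subset can be found in polynomial time.*

**Lemma 3.** *Let $\mathcal G\subset\mathbb R^d$ be nonempty and bounded, and let $\Delta\ge0$. Suppose that for every unit vector $u$ there is a sign $\sigma$ with $\sigma\langle g,u\rangle\le\Delta$ for all $g\in\mathcal G$. Then $\mathcal G$ lies within distance $2\Delta$ of a line through the origin.*

*Proof.* Pass to the closure, and let $g_0\in\mathcal G$ have maximal norm. We may assume $g_0\ne0$. Take a nonzero $g\in\mathcal G$ at angle $\alpha>0$ from $g_0$, and let $u$ be the unit vector along $g/\|g\|_2-g_0/\|g_0\|_2$. Then $\langle g,u\rangle=\|g\|_2\sin(\alpha/2)$ and $\langle g_0,u\rangle=-\|g_0\|_2\sin(\alpha/2)$. Either sign gives $\|g\|_2\sin(\alpha/2)\le\Delta$. The distance from $g$ to $\mathbb Rg_0$ is therefore $\|g\|_2\sin\alpha\le2\Delta$. ∎

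## C Proofs of Theorems 1 and 2

### C.1 The Structure of One Round

Consider Example 1 with $\gamma\ge1/2$, and fix a policy with $M$ memory states. In this appendix $t$ counts rounds, and $v_t(y,q)\in[-1,2]^d$ is the value vector at the start of round $t$. Define
$$
K_t(y)=\mathrm{conv}\{v_t(y,q)\}_q+\mathbb R^d_+,\qquad
\mathcal P_t=\{\Phi(x)=Wx+w:\ W\ge0,\ \Phi(y)\in K_t(y)\text{ for all }y\in G\}.
$$
Each set $\mathcal P_t(x)=\{\Phi(x):\Phi\in\mathcal P_t\}$ is nonempty, convex and upward closed. For $x,\lambda\in[0,1]^d$ and $y\in G$, put
$$
f_t(x,\lambda)=\inf_{\Phi\in\mathcal P_t}\langle\lambda,\Phi(x)\rangle,\qquad \ell(x,\lambda)=\langle\lambda,x\rangle-R\|\lambda\|_2,
$$
$$
h_t=f_t-\ell,\qquad e_t(y,\lambda)=\min_q\langle\lambda,v_t(y,q)\rangle-\ell(y,\lambda).
$$
Both $f_t$ and $h_t$ are concave in $x$, and $f_t$ is nondecreasing in $x$.

Nature can keep the position at $y$ forever, so
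$$
K_t(y)\subseteq y+R\,\mathbb B+\mathbb R^d_+ .\tag{3}
$$
Hence $0\le e_t\le h_t$ on $G$. Since $G$ contains the corners of the cube, concavity gives $h_t\ge0$ on the whole cube.

**Lemma 4.** *For all $t,y,q$, we can write $v_t(y,q)=(1-\bar\gamma)(y+\bar\zeta)+\bar\gamma v'$ with $\bar\zeta\in R\,\mathbb B$, where for every push $z$ allowed at $y$,*
$$
v'\in C_z:=\mathrm{conv}\bigcup_{\sigma=\pm1}\big(\mathcal P_{t+1}(y)\cap\mathcal P_{t+1}(y+\sigma z)\big).
$$
*In particular, $v'\in\mathcal P_{t+1}(y)$.*

*Proof.* We apply (1) backward through the round.

At $[y,z']$, fix the memory state and the action. Let $u(y')\in K_{t+1}(y')$ be the value on arrival at $y'$, averaged over the memory update. Put $x=y+z'$. For each $n$, linear programming duality gives
$$
\max\Big\{\sum_{y'}p(y')u_n(y'):\ \mathbb E_p[y']\le x\Big\}
=\min\big\{\langle W_n,x\rangle+w_n:\ W_n\ge0,\ \langle W_n,y'\rangle+w_n\ge u_n(y')\ \ \forall y'\in G\big\}.
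$$
The minimizers form the rows of a map in $\mathcal P_{t+1}$. So every value at $[y,z']$ lies in $(1-\gamma)y+\gamma\,\mathcal P_{t+1}(y+z')$.

At $(y,z)$, after the sign $\sigma$, the continuation is the entrywise maximum of the continuations for $z'=0$ and $z'=\sigma z$. This maximum belongs to both of the corresponding upward closed sets. Averaging over actions shows that every value at $(y,z)$ lies in $(1-\gamma^2)y+\gamma^2C_z$.

At $y$, we take an entrywise maximum over $z$ and average over $\zeta$. Each $C_z$ is convex and upward closed, so the claim follows with $\bar\zeta$ the mean offset. ∎

Suppose $q$ attains the minimum in $e_t(y,\lambda)$. Since $\langle\lambda,y+\bar\zeta\rangle\ge\ell(y,\lambda)$, its vector $v'$ satisfies
$$
h_{t+1}(y,\lambda)\ \le\ \langle\lambda,v'\rangle-\ell(y,\lambda)\ \le\ e_t(y,\lambda)/\bar\gamma\ \le\ h_t(y,\lambda)/\bar\gamma.\tag{4}
$$
As $\gamma^{-H}\le4$, iterating gives
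$$
h_t(y,\lambda)\le4^{3t/H}e_0(y,\lambda)\qquad(t\ge1,\ y\in G).\tag{5}
$$

### C.2 Small Memory Forces Low Rank

**Lemma 5.** *Let $0<a\le1/10$, $\delta\le a/\sqrt H$ and $T=\lceil aH\rceil$. Let $B\subseteq G\cap[2a,1-2a]^d$ be a box of grid points with at least $a/\delta$ points per side, and let $y_0\in B$. Let $\Lambda\subseteq[0,1]^d$ be a closed cube of positive volume. Suppose $e_0(y_0,\lambda)\le E\le d$ for all $\lambda\in\Lambda$.*

*Then there are $1\le t\le T$, $y\in B$, $\lambda\in\Lambda$ and a map $\Phi(x)=Wx+w$ in $\mathcal P_{t+1}$, with coefficients bounded by $C$, such that*
$$
\langle\lambda,\Phi(y)\rangle\le f_{t+1}(y,\lambda)+CE/H,\qquad h_{t+1}(y,\lambda)\le CE,\tag{6}
$$
$$
\mathrm{sv}_{m+1}(W)\le C\Big(\delta+\frac{E}{H\delta}\Big)M^{1/m}\qquad(1\le m\le N).\tag{7}
$$
*The constant $C$ depends only on $d$, $a$ and $\Lambda$.*

*Proof.* We let $C$ change from line to line.

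*Step 1: choosing a round and a position.* Fix $\lambda\in\Lambda$ and $1\le t\le T+1$. By (5), $h_t(y_0,\lambda)\le CE$. For each $x$ in the cube, $y_0=ax+(1-a)x'$ for some $x'$ in the cube. Concavity and nonnegativity give $h_t(x,\lambda)\le h_t(y_0,\lambda)/a\le CE$. By concavity again, the coordinate slopes of $h_t$ on $[a,1-a]^d$ are at most $CE$ in absolute value.

Suppressing $\lambda$, define for $1\le t\le T$ and $y\in B$
$$
\theta_t(y)=h_t(y)/\bar\gamma-h_{t+1}(y),\qquad
\kappa_t(y)=\sum_n\big(2h_{t+1}(y)-h_{t+1}(y+\delta\mathbf e_n)-h_{t+1}(y-\delta\mathbf e_n)\big).
$$
We have $\theta_t\ge0$ by (4), and each summand of $\kappa_t$ is nonnegative by concavity.

Since $1/\bar\gamma-1\le24/H$, telescoping in $t$ gives $\sum_{t=1}^T\theta_t(y)\le CE$. So the average of $\theta$ over $t$ is at most $CE/H$. Along a line of $B$ in direction $\mathbf e_n$, the $n$-th summand of $\kappa_t$ telescopes to at most $CE\delta$. So the average of $\kappa$ over $B$ is at most $CE\delta^2\le CE/H$.

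Now average over $\lambda$ as well and apply Markov's inequality. We obtain a pair $(t,y)$ such that
$$
\theta_t(y)+\kappa_t(y)\le\omega:=CE/H
$$
on at least half of $\Lambda$. On a part $\Lambda'$ of this half with
$$
\mathrm{vol}(\Lambda')\ge\frac{\mathrm{vol}(\Lambda)}{2M},\tag{8}
$$
one and the same memory state $q$ attains the minimum in $e_t(y,\lambda)$.

*Step 2: the affine map is locally accurate.* Take $v'$ from Lemma 4 for $(t,y,q)$, and choose $\Phi\in\mathcal P_{t+1}$ with $\Phi(y)=v'$. The vector $v'$ is bounded, $w=\Phi(0)\ge-\mathbf 1$ by (3), $W\ge0$ and $y\ge2a\mathbf 1$. Hence the coefficients of $\Phi$ are bounded by $C$.

Let $\lambda\in\Lambda'$. The function
$$
\phi(x)=\langle\lambda,\Phi(x)\rangle-f_{t+1}(x,\lambda)
$$
is convex and nonnegative. By (4), $\phi(y)\le\theta_t(y)\le\omega$. Together with Step 1, this proves (6). Also,
$$
\phi(y+\delta\mathbf e_n)+\phi(y-\delta\mathbf e_n)\le2\phi(y)+\kappa_t(y)\le2\omega .
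$$
By convexity, $\phi(y+z)\le2\omega$ whenever $\|z\|_1\le\delta$.

*Step 3: one sign serves all of $\Lambda'$.* Every $z\in D$ is allowed at $y$. By Lemma 4, $v'$ is a convex combination of two points $v^{\pm}\in\mathcal P_{t+1}(y)\cap\mathcal P_{t+1}(y\pm z)$. Let $\sigma$ be a sign of weight at least $1/2$. It does not depend on $\lambda$.

For $\lambda\in\Lambda'$, both $\langle\lambda,v^\pm\rangle$ are at least $f_{t+1}(y,\lambda)$, and their weighted mean exceeds it by at most $\omega$. Thus
$$
f_{t+1}(y+\sigma z,\lambda)\le\langle\lambda,v^\sigma\rangle\le f_{t+1}(y,\lambda)+2\omega .
$$
Using Step 2,
$$
\sigma\langle W^\top\lambda,z\rangle=\langle\lambda,\Phi(y+\sigma z)-\Phi(y)\rangle
\le f_{t+1}(y+\sigma z,\lambda)+2\omega-f_{t+1}(y,\lambda)\le4\omega .
$$
Given a unit vector $u$, round $\delta u/\sqrt d$ toward zero to obtain $z\in D$. Each coordinate changes by at most $\delta^2$. So there is a sign $\sigma$ with
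$$
\sigma\langle W^\top\lambda,u\rangle\le\Delta:=C\Big(\delta+\frac E{H\delta}\Big)\qquad\text{for all }\lambda\in\Lambda'.
$$

*Step 4: comparing volumes.* By Lemma 3, there is an orthogonal projection $P$ of rank $d-1$ with $\|PW^\top\lambda\|_2\le2\Delta$ on $\Lambda'$. The matrix $PW^\top$ differs from $W^\top$ by rank at most one, so $\mathrm{sv}_m(PW^\top)\ge\mathrm{sv}_{m+1}(W)$. We may assume that the latter is positive.

Then $\Lambda'$ lies in the unit cube and in $m$ mutually orthogonal slabs of width $4\Delta/\mathrm{sv}_{m+1}(W)$. Hence $\mathrm{vol}(\Lambda')\le C(\Delta/\mathrm{sv}_{m+1}(W))^m$. Comparing with (8) gives (7). ∎

### C.3 Proof of Theorem 1

Take $R=1$, $\delta=1/\lceil H/\sqrt\varepsilon\,\rceil$, $a=1/10$, $B=G\cap[1/5,4/5]^d$ and $\Lambda=[1/2,1]^d$. Fix $y_0\in B$. For $\varepsilon_0\le a^2$,
$$
\frac{\sqrt\varepsilon}{2H}\le\delta\le\frac{\sqrt\varepsilon}H\le\frac a{\sqrt H}.
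$$

Add two cost-free steps before Example 1. In the first, nature moves to a state labeled by any $\zeta_0\in Z$. In the second, a fair coin leads either to $y_0$ or to an absorbing state with cost $-\zeta_0$. By Lemma 1, some policy has
$$
J\le b:=\tfrac12\gamma^2H\,(y_0+H\delta^2\mathbf 1).
$$
Use $b_1,\dots,b_N$ as the thresholds, so that $J^\star\le b_0$. Rescale the costs by $c\mapsto(c+3)/7$ and the thresholds accordingly. An $\varepsilon$-optimal policy of the resulting RCMDP has $J\le b+7\varepsilon\mathbf 1$ in the original scale.

For such a policy and each $\zeta_0$, the set $K_0(y_0)$ therefore contains a vector
$$
v\le y_0+\zeta_0+\Big(H\delta^2+\frac{14\varepsilon}{\gamma^2H}\Big)\mathbf 1\le y_0+\zeta_0+\frac{57\varepsilon}H\mathbf 1 .
$$
Choose $\zeta_0$ by rounding $-\lambda/\|\lambda\|_2$ toward zero. This gives $e_0(y_0,\lambda)\le E:=58d\varepsilon/H$ on $\Lambda$. For small $\varepsilon_0$ we have $E\le d$, and Lemma 5 provides $y$, $\lambda$ and $\Phi$.

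We claim that $W$ is close to the identity. Put $\psi(x)=\Phi(x)-x$. The affine function $\langle\lambda,\psi(x)\rangle+\|\lambda\|_2$ is nonnegative on the cube, and it is at most $CE$ at $y$ by (6). As in Step 1, it is at most $CE$ on the whole cube.

At a corner $x$, (3) gives $\psi(x)=\zeta+p$ with $\zeta\in\mathbb B$ and $p\ge0$. The nonnegative numbers $\langle\lambda,p\rangle$ and $\langle\lambda,\zeta\rangle+\|\lambda\|_2$ are then both at most $CE$. Writing $\hat\lambda=\lambda/\|\lambda\|_2$, we get
$$
\|p\|_1\le CE,\qquad \|\zeta+\hat\lambda\|_2^2\le2+2\langle\hat\lambda,\zeta\rangle\le CE .
$$
So $\psi$ is within $C\sqrt E$ of $-\hat\lambda$ at every corner. It follows that $(W-I)\mathbf e_n=\psi(\mathbf e_n)-\psi(0)$ has norm at most $C\sqrt E$.

For small $\varepsilon_0$, depending only on $N$, this gives $\mathrm{sv}_d(W)\ge1/2$. Since $E/(H\delta)\le C\delta$, (7) with $m=N$ yields $1/2\le C\delta M^{1/N}$. Hence $M\ge C_0(H^2/\varepsilon)^{N/2}$. ∎

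### C.4 Proof of Theorem 2

The set $\mathcal R_m(\beta)$ is closed, convex and upward closed, so a nonnegative vector strictly separates it from $\tau$. Because $\mathcal R_m(\beta)\subseteq\mathbb R^d_+$, slightly increasing that vector preserves the separation. After scaling, we obtain a closed cube $\Lambda\subseteq[0,1]^d$ of positive volume and $\eta>0$ with
$$
\langle\lambda,r\rangle\ge\langle\lambda,\tau\rangle+2\eta\qquad(\lambda\in\Lambda,\ r\in\mathcal R_m(\beta)).\tag{9}
$$

Let $a\le1/10$ be a small constant with $\beta\in[6a,1-a]^d$. Take $R=0$ and $\delta=1/\lceil\sqrt H/a\rceil$. Start at a grid point $y_0$ with $\beta-2a\mathbf 1\le y_0\le\beta-a\mathbf 1$. By Lemma 1, some policy has $J\le H\beta$. The instance has $O(\delta^{-2d})=O(H^d)$ states.

Suppose a policy with $M$ memory states has $J\le H\tau$. Then $\ell(y_0,\lambda)+e_0(y_0,\lambda)\le\langle\lambda,\tau\rangle$, and $e_0\le d$ because the values lie in $[0,1]^d$. Apply Lemma 5 with $E=d$ and
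$$
B=\{y\in G:\ \beta-4a\mathbf 1\le y\le y_0\}.
$$
By (3), the resulting $\Phi$ satisfies $\Phi(x)\ge x$ at all corners, so it is a majorant. From (6), the monotonicity of $f_{t+1}$ and (5),
$$
\langle\lambda,\Phi(y)\rangle\le f_{t+1}(y_0,\lambda)+C/H\le\langle\lambda,\tau\rangle+d\,(4^{3a+6/H}-1)+C/H .
$$
Since $W\ge0$ and $w\ge0$, we also have $\Phi(\beta)\le\max_n\frac{\beta_n}{\beta_n-4a}\,\Phi(y)$. Choosing first $a$ small and then $H_0$ large gives
$$
\langle\lambda,\Phi(\beta)\rangle\le\langle\lambda,\tau\rangle+\eta\qquad(H\ge H_0).\tag{10}
$$

Consider all pairs $(\lambda,\Phi)$ satisfying (10), where $\lambda\in\Lambda$ and $\Phi$ is a majorant with coefficients bounded by $C$. They form a compact set that does not depend on $H$. By (9), it contains no majorant of rank at most $m$. So $\mathrm{sv}_{m+1}(W)$ is bounded below on it by a positive constant.

The right side of (7) is $O(H^{-1/2}M^{1/m})$, and hence $M\ge C_0H^{m/2}$. For $H<H_0$, decrease $C_0$ so that the bound follows from $M\ge1$. ∎

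## D Missing Proofs

### D.1 Proof of Lemma 1

The policy stores a lattice vector $u$, initially $\zeta_0$. It plays an offset $\zeta\in Z$ nearest to $u$ in the sup norm. It answers an offer $z$ with a sign satisfying $\sigma\langle u,z\rangle\ge0$. On reaching $[y,z']$, it replaces $u$ by $u-z'$.

After $t$ rounds, $\|u_t\|_2^2\le R^2+t\delta^2$. Under any strategy of nature, each coordinate of $y_t+u_t$ is a supermartingale. Therefore
$$
\mathbb E[y_t+\zeta_t]\le y_0+\zeta_0+\mathbb E\|\zeta_t-u_t\|_\infty\,\mathbf 1 .
$$
For $R=0$, the last norm is at most $\delta\sqrt t$. For $R=1$, projecting $u_t$ onto $\mathbb B$ and rounding toward zero bounds it by $(t/2+1)\delta^2$. Average over $t$ with the weights $(1-\bar\gamma)\bar\gamma^t$, under which $t$ has mean at most $H-1$. Both bounds follow, using Jensen's inequality for the first. ∎

### D.2 Proof of Theorem 3

*Attainable promises survive.* Let $v_t(s,q)\in[0,1]^d$ be the values of any policy $\pi'$. We claim that no point of $\Gamma$ within $\xi$ of some $\Phi(v_t(s,q))$ is ever deleted from $X_s$. Assume this holds before a given deletion.

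Let $\bar u_{a,s'}$ be the continuation value in (1), averaged over the memory update. Let $k_a$ be the entrywise maximum of $\sum_{s'}p(s')\bar u_{a,s'}$ over $p\in\mathcal U_{s,a}$. Since $\Phi$ is affine and monotone,
$$
\Phi(v_t(s,q))=\sum_a\pi'_t(a\mid s,q)\big[(1-\gamma)\Phi(c(s,a))+\gamma\Phi(k_a)\big],\qquad
\Phi(k_a)\ge\sum_{s'}p(s')\Phi(\bar u_{a,s'})
$$
for every $p\in\mathcal U_{s,a}$. By the assumption, each $\Phi(\bar u_{a,s'})$ is within $\xi$ of $\mathrm{conv}\,X_{s'}$. So every point within $\xi$ of $\Phi(v_t(s,q))$ is $2\xi$-supported, which proves the claim.

In particular, each $X_s$ stays nonempty. Averaging over the initial state and memory, and losing another $\xi$ in step 3, proves item 2.

*Promises are kept.* Step 3 moves each continuation by at most $\xi$, so step 4 is feasible. Because $c\le\Phi(c)$ and $3\xi+3\gamma H\xi=3H\xi$, the function $(s,v)\mapsto v+3H\xi\mathbf 1$ is a supersolution of (1) for the returned rules. The operator in (1) is a monotone contraction, so this function bounds the true values from above. This proves item 1.

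*Size and time.* The set $\Phi([0,1]^d)$ is bounded and has dimension at most $m$, so Lemma 2 gives the memory bound. Take $\Gamma$ to be the image of a rational grid with $O(\xi^{-d})$ points.

To test (2), introduce variables $x_{a,s',v'}\ge0$ for $v'\in X_{s'}$, with $\sum_{v'}x_{a,s',v'}=\pi(a)$. The weighted maximum in (2) becomes $\max_p\sum_{s',v'}p(s')x_{a,s',v'}v'_n$. Dualizing these maxima gives a linear program of polynomial size. There are $O(|\mathcal S|^2|\Gamma|^2)$ such tests. ∎

Only the running time uses that the sets $\mathcal U_{s,a}$ are polytopes.

### D.3 Proofs of the Corollaries

*Proof of Corollary 1.* Run Algorithm 1 with the identity map and $\xi=\varepsilon/(5H^2)$. Minimize $u_0$ over $u\in\mathcal X$ subject to $u_n\le b_n/H+2\xi$ for $n\ge1$. By item 2 of Theorem 3, this linear program is feasible and has value at most $J^\star/H+2\xi$. By item 1, the resulting policy has error at most $2H\xi+3H^2\xi\le\varepsilon$. The lower bound is Theorem 1. ∎

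*Proof of Corollary 2.* Choose a finite convex combination $\sum_j\alpha_j\Phi_j(\beta)<\tau+\frac\eta2\mathbf 1$ of majorants of rank at most $m$. We may take all data rational. Indeed, for $W\ne0$ and small $\iota>0$, the matrix $(I+\iota\mathbf 1\mathbf 1^\top)W(I+\iota\mathbf 1\mathbf 1^\top)$ has the same rank and strictly larger entries. We can then perturb a rank factorization to rational entries and round $w$ upward.

Run Algorithm 1 for each $\Phi_j$ with $\xi=\eta/(10H)$. Theorem 3 and monotonicity give a policy with $O(H^{(m-1)/2})$ memory states and $J/H\le\Phi_j(\beta)+\frac\eta2\mathbf 1$. Draw $j$ with probability $\alpha_j$ at the start and keep it in memory. This proves the upper bound for any $m$ with $\tau\in\mathcal R_m(\beta)$. Rationality of $\beta$ is needed only for the running time.

The lower bound is trivial for $m=1$. Otherwise, $\mathcal R_{m-1}(\beta)$ is closed and excludes $\tau$. It therefore excludes $\tau+\eta\mathbf 1$ for small $\eta$, and Theorem 2 applies. ∎

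*Proof of Corollary 3.* Let $W$ attain $\rho_m$, and let $D_\beta=\mathrm{diag}(\beta)$. The map $x\mapsto D_\beta WD_\beta^{-1}x$ is a majorant that sends $\beta$ to $D_\beta W\mathbf 1$. Averaging over simultaneous permutations of the rows and columns of $W$ gives $\rho_m\beta\in\mathcal R_m(\beta)$. The upper bound follows from the preceding proof.

Now let $1\le r<r'<\rho_m$, which forces $m\le N$, and let $\beta=\alpha\mathbf 1$. If $r\beta\in\mathcal R_m(\beta)$, then some majorant of rank at most $m$ has $\langle\mathbf 1,\Phi(\beta)\rangle\le dr'\alpha$. It satisfies $\sum_{ij}W_{ij}\le dr'$ and $W_{nn}\ge1-w_n\ge1-dr'\alpha$. For small $\alpha$, rescaling $W$ gives $\rho_m\le r'/(1-dr'\alpha)<\rho_m$, a contradiction. So Theorem 2 applies.

It remains to estimate $\rho_m$. By scaling down rows, assume $W_{nn}=1$. Let $r_n$ be the row sums. Dividing row $n$ by $r_n$ gives a stochastic matrix with at most $m$ nonzero eigenvalues, each of modulus at most one. Its trace is $\sum_n1/r_n\le m$, so Cauchy–Schwarz gives $\sum_nr_n\ge d^2/m$.

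Conversely, a block-diagonal matrix with $m$ all-ones blocks of nearly equal size has entry sum at most $d^2/m+m/4$. The sum equals $d^2/m$ if $m\mid d$, and it equals $3d-2m$ if $m\ge d/2$.

Finally, $W-I$ has trace zero and has the eigenvalue $-1$ at least $d-m$ times. The moduli of its eigenvalues thus sum to at least $2(d-m)$. This sum is at most the nuclear norm of $W-I$, which is at most the sum of its entries. Hence $\sum_{ij}W_{ij}\ge3d-2m$. ∎
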